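\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\GAE}{A^{\mathtt{GAE}}}

\title{A First-Visit Approach to Performance Difference Bounds\\ and Safe Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning replaces return and cost by surrogate functions and controls the error with a performance difference bound. The standard bounds charge for a change of policy at every visit to a state. We show that it suffices to charge once for each \emph{distinct} state that the old policy visits. For every critic and every parameter of the generalized advantage estimator, this gives:
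1) a H\"older family of bounds in which both norms are taken under the old policy;
2) a bound that is never worse than that of constrained policy optimization and can be smaller by a factor of the horizon;
3) a second-order bound whose constants involve neither the horizon, nor the number of states, nor a mixing time.
For every choice of nearby action distributions, there are MDPs on which each bound is attained up to an absolute constant. The results strengthen the generalized performance difference theorem of Yang et al.\ (2022), and they yield a safe, monotone policy update whose guaranteed progress does not vanish as the discount factor tends to one.
\end{abstract}

\section{Introduction}

In a constrained Markov decision process \citep{altman}, an agent maximizes its return while keeping an expected cost below a limit. Policy optimization methods must judge a candidate policy from data collected by the current one. They do so through a surrogate function, and a bound on its error determines which updates can be certified as safe \citep{kakade,trpo,cpo}.

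\citet{cup} state a general bound of this kind for an arbitrary critic, an arbitrary pair of H\"older exponents and a trace parameter $\lambda$. Its error term contains the distance between the state distributions of the two policies. That distance cannot be observed, and their estimate of it grows with both the number of states and the horizon $H=1/(1-\gamma)$. Other refinements reduce the power of $H$ \citep{yuan,trm} or replace $H$ by a mixing coefficient \citep{dai,zhang}. All of them still accumulate the change of policy over time steps.

We take a different route. Along an episode of the old policy, we replace the new policy by the old one at each state when that state is first reached. Each replacement changes a single state, and its effect on the end of the episode is governed by the \emph{last} action taken there. It is therefore paid for once, however often the state is revisited.

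In Section~\ref{sec:bounds}, Theorem~\ref{thm:main} turns this argument into three bounds for the surrogate built on the generalized advantage estimator (GAE). For example, suppose that rewards lie in $[0,1]$, the critic is exact, and all likelihood ratios lie within $\epsilon\le1/2$ of one. Then the error of the surrogate, in units of reward per step, is at most
\[
4\epsilon^2\,\E\big[(\text{number of distinct states in an episode of the old policy})^2\big].
\]
The known order in this setting is $\epsilon^2H$. Ours is $\epsilon^2\log^2H$ when the old state distribution has a geometric tail, whatever the size of the state space and however slowly the chain mixes. Theorem~\ref{thm:opt} gives matching lower bounds.

In Section~\ref{sec:alg}, we use the second-order bound as the penalty of a convex policy update. Theorem~\ref{thm:safe} shows that every iterate is feasible and gives a rate of progress that is free of the horizon. The paper is theoretical, and all guarantees concern population quantities.

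\section{Preliminaries}

We consider a Markov decision process (MDP) with finite state space $\calS$, finite action space $\calA$, transition kernel $P$, expected reward $r(s,a)$, initial distribution $\rho_0$ and discount $\gamma\in(0,1)$. Policies are stationary, and we write $\pi_s=\pi(\cdot|s)$. A policy $\pi$ has state transition matrix $P_\pi$, value functions $V_\pi$ and $Q_\pi$, return $J(\pi)=\E_{\rho_0}[V_\pi]$, and discounted state distribution $d_\pi^\top=(1-\gamma)\rho_0^\top(I-\gamma P_\pi)^{-1}$. Throughout, $\pi'$ is the old policy and $\pi$ is the new one. The span of a function is $\spn(f)=\max f-\min f$, and $\TV$ is half the $\ell_1$ distance.

\subsection{Generalized Advantage Estimator and Its Surrogate}

A critic $\varphi:\calS\to\R$ has expected temporal difference (TD) errors
\[
\delta^\varphi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\varphi(s')-\varphi(s),\qquad
\delta^\varphi_\pi(s)=\E_{a\sim\pi_s}[\delta^\varphi(s,a)].
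\]
For $\lambda\in[0,1]$, the mean of GAE \citep{gae} under the old policy is
\[
\GAE(s,a)=\E_{\pi'}\Big[\sum_{t\ge0}(\gamma\lambda)^t\delta^\varphi(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].
\]
The corresponding surrogate and its normalized error are
\begin{align*}
L^{\varphi,\lambda}(\pi)&=\frac1{1-\gamma}\,\E_{s\sim d_{\pi'}}\Big[\sum_a\big(\pi(a|s)-\pi'(a|s)\big)\GAE(s,a)\Big],\\
\calE&=(1-\gamma)\big(J(\pi)-J(\pi')-L^{\varphi,\lambda}(\pi)\big).
\end{align*}
For $\lambda=0$ this is the surrogate of \citet{cpo}. If $\varphi=V_{\pi'}$ or $\lambda=1$, it is the \emph{exact surrogate} $L^\star$, in which $Q_{\pi'}$ replaces $\GAE$. As in \citet{cup}, we put $\tilde\gamma=\gamma(1-\lambda)/(1-\gamma\lambda)$.

\subsection{Safe Reinforcement Learning}

A constrained MDP also has a cost $c(s,a)$ and a limit $b$. Let $J^c$ be the return with $c$ in place of $r$. A policy is feasible if $J^c(\pi)\le b$, and the aim is to maximize $J$ over feasible policies. All bounds below are two-sided, so they apply to $J^c$ as well as to $J$.

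\section{First-Visit Policy Performance Difference Bounds}\label{sec:bounds}

We first recall the result to be improved. Let $P^{(\lambda)}_\pi=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^tP_\pi^{t+1}$, and let $(d^\lambda_\pi)^\top=(1-\tilde\gamma)\rho_0^\top(I-\tilde\gamma P^{(\lambda)}_\pi)^{-1}$. For conjugate exponents $p,q$, Theorem~1 of \citet{cup} reads
\begin{equation}\label{eq:cup}
\bigg|J(\pi)-J(\pi')-\sum_{t\ge0}\frac{(\gamma\lambda)^t}{1-\tilde\gamma}\big\langle d^\lambda_{\pi'},\,P_\pi^t\delta^\varphi_\pi-P_{\pi'}^t\delta^\varphi_{\pi'}\big\rangle\bigg|
\le\sum_{t\ge0}\frac{(\gamma\lambda)^t}{1-\tilde\gamma}\,\|d^\lambda_\pi-d^\lambda_{\pi'}\|_p\,\|P_\pi^t\delta^\varphi_\pi\|_q .
\end{equation}
This form follows their description of the surrogate as a difference of expected TD errors. Their displayed formula reweights only the last action, which replaces $P_\pi^t$ by $P_{\pi'}^t$ on the left. That version is false in general. If $\lambda=1$, $\varphi=0$ and the reward depends only on the state, it asserts $J(\pi)=J(\pi')$ for all policies.

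For $\lambda>0$, the surrogate in \eqref{eq:cup} needs rollouts of the new policy. We therefore state our main theorem for $L^{\varphi,\lambda}$, which needs only the old policy and agrees with it at $\lambda=0$. Proposition~\ref{prop:occ} then bounds the right side of \eqref{eq:cup} for every $\lambda$.

\subsection{Episodes and Divergences}

An \emph{episode} $(s_0,a_0,\dots,s_T,a_T)$ is a trajectory that is stopped with probability $1-\gamma$ after each action. We denote its law by $\Pro_\pi$. Then $s_T\sim d_\pi$ and $(1-\gamma)J(\pi)=\E_\pi[r(s_T,a_T)]$. Let $\calR=\{s_0,\dots,s_T\}$ be the \emph{set} of visited states, and let
\[
h(s)=\Pro_{\pi'}(s\in\calR),\qquad m(s)=(I-\gamma P_{\pi'})^{-1}[s,s]\in[1,H].
\]
The expected number of visits to $s$ factors as $h(s)m(s)=Hd_{\pi'}(s)$.

The Hilbert projective distance between action distributions $\beta,\beta'$ is $\Delta(\beta,\beta')=\spn(\log(\beta/\beta'))$ if they have the same support, and $+\infty$ otherwise. For softmax policies it is the span of the change of logits. Put $\Delta_s=\Delta(\pi_s,\pi'_s)$. For a policy $\nu$, define the random variables
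\[
X(\pi,\nu)=\sum_{s\in\calR}\Delta(\pi_s,\nu_s),\qquad X=X(\pi,\pi'),\qquad \Xi=\sum_{s\in\calR}\big(e^{\Delta_s}-1\big).
\]
The \emph{first-visit divergence} is
\begin{equation}\label{eq:D}
\calD=\inf_\nu\Big\{\E_{\pi'}\big[1-e^{-X(\pi,\nu)}\big]+\TV(\Pro_\nu,\Pro_{\pi'})\Big\}.
\end{equation}
Thus the move from $\pi'$ to $\nu$ is charged along the whole episode, and the move from $\nu$ to $\pi$ is charged once per state. Finally, let
\[
g(s)=\E_{a\sim\pi_s}[\GAE(s,a)]-\lambda\,\E_{a\sim\pi'_s}[\GAE(s,a)],\qquad
r_\star=\inf_{f:\calS\to\R}\spn(\delta^f).
\]
Note that $g=\delta^\varphi_\pi$ when $\lambda=0$, and that $r_\star\le\min\{\spn(r),\spn(\delta^\varphi)\}$.

\subsection{Main Results}

\begin{theorem}[First-Visit Policy Performance Difference]\label{thm:main}
Let $\varphi$ be any critic and let $\lambda\in[0,1]$. For any two policies,
\begin{equation}\label{eq:tv}
|\calE|\le\gamma\,\spn(g)\,\calD .
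\end{equation}
Suppose also that $\pi_s$ and $\pi'_s$ have the same support for each $s$. Then, for all conjugate $p,q\in[1,\infty]$,
\begin{align}
|\calE|&\le\big\|e^X-1\big\|_{L^p(\Pro_{\pi'})}\;\inf_{c_0\in\R}\|g-c_0\|_{L^q(d_{\pi'})},\label{eq:holder}\\
|\calE|&\le\frac{r_\star}{4}\,\E_{\pi'}[\Xi^2]+\frac{\tilde\gamma}{4}\,\spn(\delta^\varphi_{\pi'})\,\E_{\pi'}[\Xi].\label{eq:second}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

No expectation in the theorem is taken over trajectories of the new policy. In \eqref{eq:holder}, the unknown distance of \eqref{eq:cup} has become a moment under $\pi'$, and the norm of the TD error is weighted by $d_{\pi'}$. In \eqref{eq:second}, the first term accounts for distribution shift and the second for the critic. The second term vanishes if $\varphi=V_{\pi'}$ or $\lambda=1$.

Bounds \eqref{eq:tv} and \eqref{eq:holder} come from the following comparison of state distributions.

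\begin{proposition}\label{prop:occ}
Let $\pi,\nu$ be policies and let $Y=y(s_T,a_T)$ with $y\ge0$. Then
\begin{equation}\label{eq:sandwich}
\E_\nu\big[e^{-X(\pi,\nu)}Y\big]\le\E_\pi[Y]\le\E_\nu\big[e^{X(\pi,\nu)}Y\big],
\end{equation}
where the upper bound assumes that $\pi$ and $\nu$ have the same supports. Moreover, for all $\lambda\in[0,1]$ and $p\in[1,\infty]$,
\[
\|d^\lambda_\pi-d^\lambda_{\pi'}\|_p\le2^{1/p}\,\tilde\gamma\,\calD .
\]
\end{proposition}

In particular, for $(p,q)=(1,\infty)$ the right side of \eqref{eq:cup} is at most $2\tilde\gamma H\|\delta^\varphi_\pi\|_\infty\calD$. By comparison, Lemma~2 of \citet{cup} bounds $\|d^\lambda_\pi-d^\lambda_{\pi'}\|_1$ by $2\tilde\gamma H(\gamma\lambda(|\calS|-1)+1)$ times an average total variation.

To evaluate $\calD$ one state at a time, define for $m\ge1$
\[
D_m(\beta,\beta')=\inf_{\beta''}\big\{1-e^{-\Delta(\beta,\beta'')}+m\,\TV(\beta'',\beta')\big\}.
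\]
If $\beta'$ has full support, let $w^+$ and $w^-$ be the means of $w=\beta/\beta'$ over its highest and its lowest $1/(2m)$ of $\beta'$-mass, splitting an action if necessary. Put $\theta_m=(w^+-w^-)/(w^++w^-)$.

\begin{proposition}\label{prop:D}
The first-visit divergence satisfies
\begin{align}
\calD&\le\sum_sh(s)\,D_{m(s)}(\pi_s,\pi'_s)\le\sum_sh(s)\min\big\{\Delta_s,\ m(s)\TV(\pi_s,\pi'_s)\big\},\label{eq:D1}\\
\calD&\le\TV(\Pro_\pi,\Pro_{\pi'})\le\sqrt{\tfrac H2\,\E_{s\sim d_{\pi'}}[\mathrm{KL}(\pi'_s\|\pi_s)]}.\label{eq:D2}
\end{align}
If $\beta'$ has full support, then $D_m(\beta,\beta')\le2\theta_m$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\begin{remark}[Comparison with \citet{cpo}]
Their Theorem~1 is $|\calE|\le2\gamma\|\delta^\varphi_\pi\|_\infty H\,\E_{s\sim d_{\pi'}}[\TV(\pi_s,\pi'_s)]$ for $\lambda=0$. It follows from \eqref{eq:tv} by keeping the second entry of every minimum in \eqref{eq:D1}. So \eqref{eq:tv} is never worse. It is better by a factor of order $H$ when $\E_{\pi'}|\calR|$ is bounded and all the $\Delta_s$ and $\TV(\pi_s,\pi'_s)$ have the same order.

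The gain does not require bounded ratios. If $\E_{\beta'}\exp((w-1)^2/\epsilon^2)\le2$, then Jensen's inequality on each tail gives $|w^\pm-1|\le\epsilon\sqrt{\log4m}$. Since $w^+\ge1$, we get $D_m\le4\epsilon\sqrt{\log4m}$. Thus $m$ visits cost $\sqrt{\log 4m}$, where coupling gives $m$ and Pinsker's inequality gives $\sqrt m$.
\end{remark}

\begin{remark}[Beyond H\"older's inequality]\label{rem:holder}
No estimate of $\|d_\pi-d_{\pi'}\|_p$ in \eqref{eq:cup} can yield \eqref{eq:second}. Let two actions at the initial state lead to absorbing states with rewards $1$ and $0$. Let $\pi'$ give them probability $1/2$ and let $\pi$ give them probabilities $(1\pm\epsilon)/2$, with $\pi=\pi'$ elsewhere. Take $\varphi=V_{\pi'}$ and $\lambda=0$. For every $p$ and $q$, we have $\|d_\pi-d_{\pi'}\|_p\ge\gamma\epsilon/2$ and $\|\delta^\varphi_\pi\|_q=\gamma\epsilon H/2$. So the bound on $|\calE|$ from \eqref{eq:cup} is at least $\gamma^2\epsilon^2H/4$, whereas \eqref{eq:second} gives $\epsilon^2/(1-\epsilon)^2$.
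\end{remark}

The next theorem shows that the bounds cannot be improved by more than a constant for any prescribed small change of policy.

\begin{theorem}[Optimality]\label{thm:opt}
\textup{(a)} Fix $\lambda<1$ and pairs $\beta_i\ne\beta_i'$ $(1\le i\le n)$ of action distributions with full support. Put $\bar X=\sum_i\Delta(\beta_i,\beta_i')$ and $\bar\Xi=\sum_i(e^{\Delta(\beta_i,\beta_i')}-1)$. Consider all discounts, all critics and all MDPs on the states $0,\dots,n+1$, with $(\pi_i,\pi_i')=(\beta_i,\beta_i')$ for $1\le i\le n$ and $\pi=\pi'$ at the other two states. The supremum of $|\calE|$ divided by its bound is at least
\begin{itemize}
\item $1/4$ for \eqref{eq:tv};
\item $1/(1+e^{\bar X})$ for \eqref{eq:holder} with any $p$, and $1$ when $p=\infty$;
\item $2/((1+\bar\Xi)(2+\bar\Xi))$ for \eqref{eq:second};
\item $1/12$ for \eqref{eq:second} restricted to the critic $\varphi=V_{\pi'}$, provided $\bar\Xi\le1$.
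\end{itemize}
\textup{(b)} Fix $m\ge1$ and action distributions $\beta,\beta'$, where $\beta'$ has full support. For all $\gamma$ close to one there is a three-state MDP with initial state $x$, and there are policies that differ only at $x$, such that $(\pi_x,\pi'_x)=(\beta,\beta')$, $m(x)=m$ and
\[
\liminf_{\gamma\to1}\TV(d_\pi,d_{\pi'})\ge\tfrac14D_m(\beta,\beta').
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

By part (b), every valid bound $\TV(d_\pi,d_{\pi'})\le\sum_sh(s)F(m(s),\pi_s,\pi'_s)$ in which $F$ vanishes for equal distributions has $F\ge D_m/4$ on these pairs.

\begin{corollary}[Ratio Trust Region]\label{cor:ratio}
Let $r\in[0,1]$, let $|\pi(a|s)-\pi'(a|s)|\le\epsilon\,\pi'(a|s)$ for all $s,a$ with $\epsilon\le1/2$, and use the exact surrogate. Then
\[
|\calE|\le4\epsilon^2\min\big\{\E_{\pi'}|\calR|^2,\ H\big\},\qquad\text{and}\qquad
\E_{\pi'}|\calR|^2\le\Big(\sum_s\min\big\{1,\sqrt{Hd_{\pi'}(s)}\big\}\Big)^2 .
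\]
For each $|\calS|\ge5$ and $H\ge9$, with at least two actions, the least $C$ such that $|\calE|\le C\epsilon^2$ on all such instances satisfies
\[
\tfrac1{260}\min\{|\calS|^2,H\}\le C\le4\min\{|\calS|^2,H\}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:opt}. The entry $H$ is the known smoothness bound \citep{yuan}, and the entry $\E_{\pi'}|\calR|^2$ is new. If the sorted entries of $d_{\pi'}$ decay geometrically, with constants independent of $\gamma$ and $|\calS|$, then $\E_{\pi'}|\calR|^2=O(\log^2H)$ as $H\to\infty$.

\section{FVU: First-Visit Update}\label{sec:alg}

Let rewards and costs lie in $[0,1]$, and let $\pi_0$ be a feasible policy with full support. Iteration $k$ has two steps.

\textbf{Step 1: Surrogates and Penalties.}
Choose critics $\varphi_k$ and $\varphi_k^c$ for reward and cost, and let $L_k,L_k^c$ be their GAE surrogates at $\pi_k$. On the set $\Pi_k=\{\pi:|\pi(a|s)/\pi_k(a|s)-1|\le1/2\text{ for all }s,a\}$, define
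\[
\Omega(\pi)=\sum_{s\in\calR}\spn\Big(\frac{\pi(\cdot|s)}{\pi_k(\cdot|s)}\Big),\qquad
B_k(\pi)=\E_{\pi_k}[\Omega(\pi)^2]+\frac{\tilde\gamma}2\spn(\delta^{\varphi_k}_{\pi_k})\,\E_{\pi_k}[\Omega(\pi)].
\]
Define $B_k^c$ in the same way from the TD error of the cost critic.

\textbf{Step 2: Constrained Improvement.}
Let $\pi_{k+1}$ solve the convex program
\begin{equation}\label{eq:update}
\max_{\pi\in\Pi_k}\ (1-\gamma)L_k(\pi)-B_k(\pi)\quad\text{s.t.}\quad(1-\gamma)\big(J^c(\pi_k)+L_k^c(\pi)-b\big)+B_k^c(\pi)\le0 .
\end{equation}

We measure stationarity by the margin
\[
G_k=(1-\gamma)\max_{\pi\in\Pi_k}\min\big\{L_k(\pi),\ b-J^c(\pi_k)-L_k^c(\pi)\big\}.
\]
For feasible $\pi_k$, it is zero exactly when no policy strictly improves the reward surrogate while strictly satisfying the cost surrogate.

\begin{theorem}\label{thm:safe}
For all critics and all $\lambda$, every iterate is feasible and $J(\pi_{k+1})\ge J(\pi_k)$. If the critics are exact or $\lambda=1$, then with $K_k=\E_{\pi_k}|\calR|^2\le|\calS|^2$,
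\[
(1-\gamma)\big(J(\pi_{k+1})-J(\pi_k)\big)\ge\frac{G_k^2}{4K_k},\qquad
\min_{k<N}G_k\le2\sqrt{\frac{\max_{k<N}K_k}{N}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

Theorem~2 of \citet{cup} allows a loss of return and a violation of the constraint at each step. Excluding both by a valid penalty is the usual minorization argument. What is new here is that the progress made under this penalty depends on $K_k$ and not on $H$.

\section{Related Work}

\subsection{Performance Difference Bounds}

Surrogate bounds go back to \citet{kakade}, and were extended to general policy pairs by \citet{pirotta}, \citet{trpo} and \citet{cpo}. For finite horizons, \citet{trm} and \citet{qi} improve the dependence on the horizon by comparing laws of trajectories. The choice $\nu=\pi$ in \eqref{eq:D} gives the discounted form of that comparison. Higher-order and multi-step surrogates \citep{tang,yoon} reduce the error by changing the surrogate, whereas we keep it fixed.

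\citet{dai} and \citet{zhang} replace $H$ by an ergodicity coefficient or by Kemeny's constant. Those quantities involve the chain of the new policy and are large when it mixes slowly. The bound of \citet{dai} relaxes \eqref{eq:cup} at $\lambda=0$, so it has order at least $\epsilon^2H$ in Remark~\ref{rem:holder}. On large, rapidly mixing chains, their bound can be smaller than ours.

\subsection{Perturbation of Markov Chains}

The closest earlier result is due to \citet{ocinneide}. If the off-diagonal entries of two irreducible $n$-state chains agree within a factor $e^\Delta$, then their stationary distributions agree within a factor $e^{n\Delta}$. \citet{solan} and \citet{thiede} refine this bound, and \citet{chatterjee} studies the analogous robustness of stochastic games. Replacing $X$ by $\sum_{s\in\calS}\Delta_s$ in \eqref{eq:sandwich} gives a bound of the same type, so we claim little novelty for the endpoint $p=\infty$ of \eqref{eq:holder}. Our contributions are the restriction to the states visited by the unperturbed chain, the second-order bound, and the lower bounds.

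Several tools in the proofs are known. The last-exit decomposition is classical, and changes of a policy at one state were studied by \citet{dadashi}. Replacing coordinates in the order in which a process examines them is an idea of \citet{osss} for decision trees. We also use potential-based shaping \citep{ng} and the sharp comparison between total variation and the Hilbert distance \citep{cohen}.

\section{Conclusion}

The error of a GAE surrogate is controlled by the distinct states that the old policy visits. The resulting bounds hold for every critic, are optimal up to constants in the sense of Theorem~\ref{thm:opt}, and certify safe updates whose progress does not depend on the horizon. The gain comes from revisits, and we claim none when states never recur. It remains open whether a version holds with neighbourhoods of states in continuous control.

\appendix

\section{The First-Visit Identity}

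Fix two policies $\pi,\nu$ and a bounded function $Y$ of the episode. For $t\le T$, let $\eta_t=(s_0,a_0,\dots,s_t)$ be the history and let $\calR_t=\{s_0,\dots,s_t\}$, with $\calR_{-1}=\emptyset$. Let $v_\sigma(\eta_t)$ be the expectation of $Y$ when an episode that has reached $\eta_t$ is continued with the policy $\sigma$. For $B\subseteq\calS$, let $\sigma[B]$ be the policy that equals $\nu$ on $B$ and $\pi$ elsewhere.

\begin{lemma}\label{lem:identity}
For every initial distribution,
\[
\E_\pi[Y]-\E_\nu[Y]=\E_\nu\Big[\sum_{t=0}^T\big(v_{\sigma[\calR_{t-1}]}(\eta_t)-v_{\sigma[\calR_t]}(\eta_t)\big)\Big].
\]
The $t$-th term vanishes unless $s_t$ is visited for the first time, in which case the two policies in it differ only at $s_t$.
\end{lemma}
\begin{proof}
Put $U_t=v_{\sigma[\calR_{t-1}]}(\eta_t)$ for $t\le T$, and $U_t=Y$ for $t>T$. The policy $\sigma[\calR_t]$ agrees with $\nu$ at $s_t$. Conditioning on one step therefore gives
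\begin{equation}\label{eq:step}
\E_\nu[U_{t+1}\mid\eta_t,\ T\ge t]=v_{\sigma[\calR_t]}(\eta_t).
\end{equation}
Hence $\E_\nu[U_t-U_{t+1}]$ is the expectation of the $t$-th term on the event $\{T\ge t\}$. Now sum over $t$, using $\E_\nu[U_0]=\E_\pi[Y]$, the bounded convergence $U_t\to Y$, and $\E[T]<\infty$.
\end{proof}

We next bound a single term. Suppose that the density of a law $\tilde M$ with respect to a law $M$ lies in $[l,e^\Delta l]$, where $l,\Delta>0$. The density has mean one, so convexity of $t\mapsto(t-1)_+$ gives
\begin{equation}\label{eq:tanh}
\TV(\tilde M,M)\le\frac{(e^\Delta l-1)(1-l)}{(e^\Delta-1)l}\le\tanh(\Delta/4).
\end{equation}
The middle expression is largest at $l=e^{-\Delta/2}$. Below, $a^z$ denotes the last action of the episode taken at the state $z$, and $\E^z$ denotes expectation over episodes started at $z$.

\begin{lemma}\label{lem:one}
Let $\tilde\sigma$ and $\sigma$ differ only at $z$, with $\Delta=\Delta(\tilde\sigma_z,\sigma_z)<\infty$. Put $w=\tilde\sigma_z/\sigma_z$ and $\kappa=\tanh(\Delta/4)$. Let $\eta$ be a history that ends at $z$.

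\textup{(a)} If $Y=y(s_T,a_T)$, then
\[
v_{\tilde\sigma}(\eta)=\frac{\E^z_\sigma[w(a^z)Y]}{\E^z_\sigma[w(a^z)]},\qquad
|v_{\tilde\sigma}(\eta)-v_\sigma(\eta)|\le\kappa\spn(y).
\]
If also $y\ge0$, then $e^{-\Delta}v_\sigma(\eta)\le v_{\tilde\sigma}(\eta)\le e^\Delta v_\sigma(\eta)$.

\textup{(b)} If a state $x\ne z$ occurs in $\eta$ and $Y=y(a^x,s_T,a_T)$, then $|v_{\tilde\sigma}(\eta)-v_\sigma(\eta)|\le2\kappa\spn(y)$.
\end{lemma}
\begin{proof}
Cut the rest of the episode at its visits to $z$. The pieces are called excursions, and an excursion is \emph{final} if the episode stops during it. Since stopping is memoryless, the rest of the episode is an i.i.d.\ sequence of excursions run until the first final one. Let $M$ and $\tilde M$ be the laws of one excursion under $\sigma$ and $\tilde\sigma$. An excursion takes exactly one action $a$ at $z$, so $d\tilde M/dM=w(a)$. Under both laws it is final with probability at least $1-\gamma$.

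(a) The final excursion has law $M(\cdot\mid\text{final})$ under $\sigma$ and law $\tilde M(\cdot\mid\text{final})$ under $\tilde\sigma$. The density between these is $w(a^z)/\E^z_\sigma[w(a^z)]\in[e^{-\Delta},e^\Delta]$. The final excursion determines $Y$, so the claims follow, the second by \eqref{eq:tanh}.

(b) Call an excursion \emph{marked} if it visits $x$ or is final, and delete all the others. What remains is an i.i.d.\ sequence with law $M(\cdot\mid\text{marked})$, run until its first final element $Z_2$. Let $Z_1$ be the element just before $Z_2$, or $\emptyset$ if there is none. Given $\eta$, the pair $(Z_1,Z_2)$ determines $Y$.

Given the length of the sequence, its elements are independent, the last being conditioned to be final and the others to be non-final. So $Z_1$ and $Z_2$ are independent, and $Z_2$ has law $M(\cdot\mid\text{final})$. Also $Z_1=\emptyset$ with probability $M(\text{final}\mid\text{marked})$, and otherwise $Z_1$ is a marked excursion conditioned to be non-final. Thus the law of $Z_1$ is the image of $M(\cdot\mid\text{marked})$ under the map that sends final excursions to $\emptyset$ and fixes the others.

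The same description holds for $\tilde M$. By \eqref{eq:tanh}, each of the two laws moves by at most $\kappa$ in total variation. Their product therefore moves by at most $2\kappa$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:occ} and~\ref{prop:D}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
\textbf{Step 1: Prove \eqref{eq:sandwich}.}
Let $X_t=\sum_{s\in\calR_t}\Delta(\pi_s,\nu_s)$, and put $W_t=e^{-X_{\min\{t-1,T\}}}U_t$ with $U_t$ as in Lemma~\ref{lem:identity}. By \eqref{eq:step} and Lemma~\ref{lem:one}(a),
\[
\E_\nu[W_{t+1}\mid\eta_t,\ T\ge t]=e^{-X_t}v_{\sigma[\calR_t]}(\eta_t)\le e^{-X_{t-1}}v_{\sigma[\calR_{t-1}]}(\eta_t)=W_t .
\]
The inequality is trivial if $X_t=\infty$. For $t>T$ we have $W_t=e^{-X(\pi,\nu)}Y$. Bounded convergence now gives $\E_\pi[Y]=\E_\nu[W_0]\ge\E_\nu[e^{-X(\pi,\nu)}Y]$. If the supports agree, then $X_t$ is bounded, and the same argument with $e^{+X_t}$ gives the upper bound.

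\textbf{Step 2: Bound $\TV(d_\pi,d_{\pi'})$.}
Let $\mu_\pi$ be the law of $(s_T,a_T)$ under $\pi$. By Step~1, both $\mu_\pi$ and $\mu_{\pi'}$ dominate the image under $(s_T,a_T)$ of the measure $e^{-X(\pi,\nu)}\min\{\Pro_\nu,\Pro_{\pi'}\}$. This measure has mass at least $\E_{\pi'}[e^{-X(\pi,\nu)}]-\TV(\Pro_\nu,\Pro_{\pi'})$. Optimizing over $\nu$ gives $\TV(\mu_\pi,\mu_{\pi'})\le\calD$. Since $d_\pi=(1-\gamma)\rho_0+\gamma\sum_{s,a}\mu_\pi(s,a)P(\cdot|s,a)$, we obtain
\begin{equation}\label{eq:dtv}
\TV(d_\pi,d_{\pi'})\le\gamma\calD .
\end{equation}

\textbf{Step 3: Pass to $d^\lambda$.}
We have $I-\tilde\gamma P^{(\lambda)}_\pi=(I-\gamma P_\pi)(I-\gamma\lambda P_\pi)^{-1}$, whose inverse is $\lambda I+(1-\lambda)(I-\gamma P_\pi)^{-1}$. Also $1-\tilde\gamma=(1-\gamma)/(1-\gamma\lambda)$. Hence
\[
d^\lambda_\pi-d^\lambda_{\pi'}=\frac{1-\lambda}{1-\gamma\lambda}\,(d_\pi-d_{\pi'}).
\]
By \eqref{eq:dtv}, the positive and negative parts of this vector each have mass at most $\tilde\gamma\calD$. This gives the $\ell_p$ bound.
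\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
\textbf{Step 1: Prove \eqref{eq:D1} and \eqref{eq:D2}.}
We have $1-e^{-X(\pi,\nu)}\le\sum_{s\in\calR}(1-e^{-\Delta(\pi_s,\nu_s)})$. Coupling the actions step by step gives
\[
\TV(\Pro_\nu,\Pro_{\pi'})\le\E_{\pi'}\sum_{t\le T}\TV(\nu_{s_t},\pi'_{s_t})=\sum_sh(s)m(s)\TV(\nu_s,\pi'_s).
\]
Optimizing each $\nu_s$ separately gives the first inequality of \eqref{eq:D1}. The choices $\nu_s=\pi'_s$ and $\nu_s=\pi_s$ give the second. For \eqref{eq:D2}, take $\nu=\pi$, and use Pinsker's inequality and the chain rule for KL.

\textbf{Step 2: Prove $D_m\le2\theta_m$.}
Since $D_m\le1$, we may assume $\theta_m<1/2$. Then $w^->0$, and we put $K=w^+/w^-$. Let $l\le u$ be quantiles of $w$ under $\beta'$ at the levels $1/(2m)$ and $1-1/(2m)$, so that $w^-\le l\le u\le w^+$. Let $\bar w$ be $w$ clipped to $[l,u]$. Put $\zeta=w/\bar w$, $Z=\E_{\beta'}[\zeta]$ and $\beta''=\beta'\zeta/Z$. The ratio $\beta/\beta''$ is proportional to $\bar w$, so $e^{-\Delta(\beta,\beta'')}\ge l/u$.

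If $Z\ge1$, then
\[
\TV(\beta'',\beta')=\E_{\beta'}(\zeta/Z-1)_+\le\E_{\beta'}(\zeta-1)_+=\frac{w^+/u-1}{2m}.
\]
If $Z<1$, then
\[
\TV(\beta'',\beta')=\E_{\beta'}(1-\zeta/Z)_+\le\E_{\beta'}(1-\zeta)_+=\frac{1-w^-/l}{2m}\le\frac{l/w^--1}{2m}.
\]
Both $w^+/u$ and $l/w^-$ are at most $Kl/u$. Hence $D_m\le1-l/u+(Kl/u-1)/2$. The right side is affine in $l/u\in[1/K,1]$, so
\[
D_m\le\max\Big\{1-\frac1K,\ \frac{K-1}2\Big\}=\max\Big\{\frac{2\theta_m}{1+\theta_m},\ \frac{\theta_m}{1-\theta_m}\Big\}\le2\theta_m.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first treat the exact surrogate. For a reward $y(s,a)$, let $L^\star_y$ be its exact surrogate and let $Y=y(s_T,a_T)$. Put $\pi^t=\pi'+t(\pi-\pi')$ and $F(t)=\E_{\pi^t}[Y]$. The identity of \citet{kakade} states that
\[
F(t)-F(0)=t\,\E_{s\sim d_{\pi^t}}\sum_a\big(\pi(a|s)-\pi'(a|s)\big)Q_{\pi'}(s,a),
\]
where $Q_{\pi'}$ is computed for the reward $y$. Hence $F'(0)=(1-\gamma)L^\star_y(\pi)$.

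\begin{lemma}\label{lem:second}
If $\pi$ and $\pi'$ have the same supports, then
\[
|F'(0)|\le\tfrac14\spn(y)\,\E_{\pi'}[\Xi],\qquad|F(1)-F(0)-F'(0)|\le\tfrac14\spn(y)\,\E_{\pi'}[\Xi^2].
\]
\end{lemma}
\begin{proof}
We may assume $y\in[0,1]$. Put $w_s=\pi_s/\pi'_s$, $\omega_s=\spn(w_s)$, $\kappa_s=\tanh(\Delta_s/4)$ and $\xi_s=e^{\Delta_s}-1$. Since $\min w_s\le1\le\max w_s$, we have $\omega_s\le\xi_s$. Also $\kappa_s\le\xi_s/4$. For a state $x$ and a policy $\sigma$ with $\sigma_x=\pi'_x$, define
\[
C_x(\sigma)=\Cov^x_\sigma\big(w_x(a^x),Y\big),\qquad N_x(\sigma)=\E^x_\sigma[w_x(a^x)].
\]

\textbf{Step 1: Express both sides through first visits.}
Let $x_1,x_2,\dots$ be the distinct states of the episode in order of appearance. Let $\sigma_k$ equal $\pi'$ on $\{x_1,\dots,x_k\}$ and $\pi$ elsewhere. Lemma~\ref{lem:identity} with $\nu=\pi'$, together with Lemma~\ref{lem:one}(a), gives
\begin{equation}\label{eq:exact}
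F(1)-F(0)=\E_{\pi'}\sum_k\frac{C_{x_k}(\sigma_k)}{N_{x_k}(\sigma_k)},\qquad
\Big|\frac{C_{x_k}(\sigma_k)}{N_{x_k}(\sigma_k)}\Big|\le\kappa_{x_k}.
\end{equation}
Apply this identity to $\pi^t$, whose ratio is $1+t(w_s-1)$. Divide by $t$ and let $t\to0$. There are finitely many hybrid policies, they all tend to $\pi'$, and the law of an episode is continuous in the policy. Therefore
\begin{equation}\label{eq:deriv}
F'(0)=\E_{\pi'}\sum_kC_{x_k}(\pi').
\end{equation}
The covariance of two variables with spans $\omega_x$ and $1$ is at most $\omega_x/4$ in absolute value. This proves the first claim.

\textbf{Step 2: Remove the denominator.}
Both $1$ and $N_x(\sigma)$ lie between $\min w_x$ and $\max w_x$. So \eqref{eq:exact} gives
\begin{equation}\label{eq:denom}
\Big|\frac{C_{x_k}(\sigma_k)}{N_{x_k}(\sigma_k)}-C_{x_k}(\sigma_k)\Big|\le\kappa_{x_k}\omega_{x_k}.
\end{equation}

\textbf{Step 3: Replace $\sigma_k$ by $\pi'$.}
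Fix $x\in B\subseteq\calS$, and let $\sigma$ equal $\pi'$ on $B$ and $\pi$ elsewhere. Define
\[
\Phi=\big(w_x(a^x)-N_x(\sigma)\big)\big(Y-\E^x_{\pi'}[Y]\big).
\]
The first factor is centred under $\sigma$ and the second under $\pi'$. Hence $\E^x_\sigma[\Phi]=C_x(\sigma)$ and $\E^x_{\pi'}[\Phi]=C_x(\pi')$.

The two factors lie in $\omega_x[-\alpha_1,1-\alpha_1]$ and $[-\alpha_2,1-\alpha_2]$ for some $\alpha_1,\alpha_2\in[0,1]$. The product is extremal at corners of this rectangle. A nonnegative corner value exceeds a nonpositive one by $\omega_x$ times one of $\alpha_1,\alpha_2,1-\alpha_1,1-\alpha_2$. Thus $\spn(\Phi)\le\omega_x$.

Now apply Lemma~\ref{lem:identity} to $\Phi$, with initial state $x$ and the policies $\sigma$ and $\pi'$. First visits to states of $B$ contribute nothing, because the policies agree there. Since $\Phi$ is a function of $(a^x,s_T,a_T)$, Lemma~\ref{lem:one}(b) applies at every other first visit. We obtain
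\begin{equation}\label{eq:cov}
|C_x(\sigma)-C_x(\pi')|\le2\omega_x\,\E^x_{\pi'}\sum_{z\in\calR\setminus B}\kappa_z .
\end{equation}

\textbf{Step 4: Sum over first visits.}
Take $x=x_k$ and $B=\{x_1,\dots,x_k\}$. By the strong Markov property, the expectation in \eqref{eq:cov} is the conditional expectation of $\sum_{j>k}\kappa_{x_j}$ given the history at the first visit to $x_k$. Combining \eqref{eq:exact}--\eqref{eq:cov},
\begin{align*}
|F(1)-F(0)-F'(0)|&\le\E_{\pi'}\sum_k\omega_{x_k}\Big(\kappa_{x_k}+2\sum_{j>k}\kappa_{x_j}\Big)\\
&\le\frac14\,\E_{\pi'}\Big[\sum_k\xi_{x_k}^2+2\sum_{k<j}\xi_{x_k}\xi_{x_j}\Big]=\frac14\,\E_{\pi'}[\Xi^2].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Absorb $\lambda$ into the critic.}
Let $\bar A(s)=\E_{a\sim\pi'_s}[\GAE(s,a)]$. Then
\[
\bar A=(I-\gamma\lambda P_{\pi'})^{-1}\delta^\varphi_{\pi'},\qquad
\GAE(s,a)=\delta^\varphi(s,a)+\gamma\lambda\sum_{s'}P(s'|s,a)\bar A(s').
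\]
So the critic $\psi=\varphi+\lambda\bar A$ satisfies $\delta^\psi(s,a)=\GAE(s,a)-\lambda\bar A(s)$. It follows that
\begin{equation}\label{eq:psi}
\delta^\psi_\pi=g,\qquad\delta^\psi_{\pi'}=(1-\lambda)(I-\gamma\lambda P_{\pi'})^{-1}\delta^\varphi_{\pi'},\qquad L^{\varphi,\lambda}=L^{\psi,0}.
\end{equation}
For any policy $\sigma$ and any $f:\calS\to\R$, the Bellman equation gives
\begin{equation}\label{eq:bellman}
V_\sigma-f=(I-\gamma P_\sigma)^{-1}\delta^f_\sigma,\qquad\text{so}\qquad(1-\gamma)\big(J(\sigma)-\E_{\rho_0}[f]\big)=\langle d_\sigma,\delta^f_\sigma\rangle .
\end{equation}
Taking $f=\psi$ and using $(1-\gamma)L^{\psi,0}(\pi)=\langle d_{\pi'},\delta^\psi_\pi-\delta^\psi_{\pi'}\rangle$, we get
\begin{equation}\label{eq:E}
\calE=\langle d_\pi-d_{\pi'},g\rangle .
\end{equation}

\textbf{Step 2: Prove \eqref{eq:tv} and \eqref{eq:holder}.}
Bound \eqref{eq:tv} follows from \eqref{eq:E} and \eqref{eq:dtv}. Next, \eqref{eq:sandwich} and $1-e^{-X}\le e^X-1$ give
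\[
|d_\pi(s)-d_{\pi'}(s)|\le\E_{\pi'}\big[(e^X-1)\mathbf 1\{s_T=s\}\big].
\]
Subtracting a constant $c_0$ from $g$ does not change \eqref{eq:E}. Hence $|\calE|\le\E_{\pi'}[(e^X-1)|g(s_T)-c_0|]$, and H\"older's inequality gives \eqref{eq:holder}.

\textbf{Step 3: Prove \eqref{eq:second}.}
Write
\[
\calE=(1-\gamma)\big(J(\pi)-J(\pi')-L^\star(\pi)\big)+(1-\gamma)\big(L^\star(\pi)-L^{\psi,0}(\pi)\big).
\]
Replacing $r$ by $\delta^f$ shifts all returns by the same constant and shifts $Q_{\pi'}(s,a)$ by $-f(s)$. So the first term does not change. Lemma~\ref{lem:second} with $y=\delta^f$, optimized over $f$, bounds it by $r_\star\E_{\pi'}[\Xi^2]/4$.

For the second term, put $y(s,a)=\sum_{s'}P(s'|s,a)\delta^\psi_{\pi'}(s')$. By \eqref{eq:bellman}, the action-value function of $\pi'$ for the reward $y$ is $\sum_{s'}P(s'|s,a)(V_{\pi'}-\psi)(s')$. On the other hand, for the original reward,
\[
Q_{\pi'}(s,a)-\delta^\psi(s,a)=\psi(s)+\gamma\sum_{s'}P(s'|s,a)(V_{\pi'}-\psi)(s').
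\]
Therefore $L^\star-L^{\psi,0}=\gamma L^\star_y$. The matrix $(1-\gamma\lambda)(I-\gamma\lambda P_{\pi'})^{-1}$ is stochastic, so \eqref{eq:psi} gives $\gamma\spn(y)\le\tilde\gamma\spn(\delta^\varphi_{\pi'})$. The first claim of Lemma~\ref{lem:second} completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:ratio}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
\textbf{Step 1: Construct the MDP.}
Let $a_i^+$ and $a_i^-$ maximize and minimize $w_i=\beta_i/\beta_i'$. At a state $i\in\{1,\dots,n\}$, the action $a_i^\pm$ leads to $i\pm1$, and the other actions stay at $i$. Whatever the action, the state $0$ moves to $1$ with probability $\tau c_1$, the state $n+1$ moves to $n$ with probability $\tau$, and otherwise these states stay put. The reward is $\mathbf 1\{s=n+1\}$, and the initial state is $0$.

Under $\pi^t$ this is an irreducible birth--death chain. By detailed balance, the stationary mass of $\{1,\dots,n\}$ is $O(\tau)$, and the stationary odds of $n+1$ against $0$ are $c_1\prod_i\pi^t(a_i^+|i)/\pi^t(a_i^-|i)$. Given $\alpha\in(0,1)$, choose $c_1$ so that these odds equal $\alpha/(1-\alpha)$ at $t=0$.

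All limits below are taken as $\gamma\to1$ and then $\tau\to0$. The function $F(t)=d_{\pi^t}(n+1)$ converges to the function $F_\infty$ given by
\[
\frac{F_\infty(t)}{1-F_\infty(t)}=\frac{\alpha}{1-\alpha}\prod_{i=1}^n\frac{1+t(w_i(a_i^+)-1)}{1+t(w_i(a_i^-)-1)} .
\]
Put $z=e^{\bar X}-1$, so that $z\ge\bar\Xi$. Then
\[
F(1)-F(0)\to f(\alpha):=\frac{\alpha(1-\alpha)z}{1+\alpha z}.
\]
On every episode, $X\le\bar X$ and $\Xi\le\bar\Xi$. Also $r_\star\le1$.

\textbf{Step 2: Bounds \eqref{eq:tv} and \eqref{eq:holder}.}
By \eqref{eq:psi} and \eqref{eq:bellman}, $V_{\pi'}-\psi=(1-\lambda)(I-\gamma\lambda P_{\pi'})^{-1}(V_{\pi'}-\varphi)$. Since $\lambda<1$, we can choose $\varphi$ so that $\psi=0$. Then $g=r$ and $\calE\to f(\alpha)$.

For $\alpha=1/(1+e^{\bar X/2})$, we have $f(\alpha)=\tanh(\bar X/4)\ge(1-e^{-\bar X})/4\ge\calD/4$. This settles \eqref{eq:tv}.

For $\alpha=1/2$, we have $f(\alpha)=z/(4+2z)$, while the choice $c_0=1/2$ shows that the right side of \eqref{eq:holder} is at most $z/2$. The ratio is at least $1/(2+z)=1/(1+e^{\bar X})$. When $p=\infty$, the choice $c_0=0$ bounds the right side by $zF(0)\to z\alpha$, and $f(\alpha)/(z\alpha)\to1$ as $\alpha\to0$.

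\textbf{Step 3: Bound \eqref{eq:second} with an inexact critic.}
Take $\varphi=0$ and $\alpha=1/2$. Then $|\GAE|\le1/(1-\lambda)$, and the policies differ only on states whose mass tends to zero. So $(1-\gamma)L^{\varphi,\lambda}(\pi)\to0$, and $\calE\to z/(4+2z)\ge\bar\Xi/(4+2\bar\Xi)$. The right side of \eqref{eq:second} is at most $\bar\Xi(1+\bar\Xi)/4$, which gives the stated ratio.

\textbf{Step 4: Bound \eqref{eq:second} with the exact critic.}
Lemma~\ref{lem:second} applied to $\pi^t$ gives $|F(t)-F(0)-tF'(0)|\le C_0t^2$ on $[0,1]$, where $C_0$ depends only on the ratios $w_i$. Hence $F'(0)\to F_\infty'(0)=\alpha(1-\alpha)\sum_i\spn(w_i)$, which is unchanged when $\alpha$ is replaced by $1-\alpha$. The limits of $\calE$ at $\alpha$ and at $1-\alpha$ therefore differ by
\[
f(\alpha)-f(1-\alpha)=\frac{\alpha(1-\alpha)(1-2\alpha)z^2}{1+z+\alpha(1-\alpha)z^2}.
\]
Choose $\alpha$ with $1-2\alpha=1/\sqrt3$, so that $\alpha(1-\alpha)=1/6$. Then one of the two limits has absolute value at least
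\[
\frac{z^2}{12\sqrt3\,(1+z+z^2/6)}\ge\frac{\bar\Xi^2}{26\sqrt3}\ge\frac1{12}\cdot\frac{\bar\Xi^2}4 .
\]
Here we used that the left side increases with $z$, that $z\ge\bar\Xi$, and that $\bar\Xi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Let $e^+(a)$ and $e^-(a)$ be the fractions of the action $a$ that lie in the upper and lower tails defining $w^+$ and $w^-$. Then
\[
e^++e^-\le1,\qquad\E_{\beta'}[e^\pm]=\frac1{2m},\qquad\E_\beta[e^\pm]=\frac{w^\pm}{2m}.
\]
For $H>m$, put $c_\gamma=(1-m(1-\gamma))/\gamma\in(0,1]$. From $x$, let the action $a$ lead to an absorbing state $x^\pm$ with probability $c_\gamma e^\pm(a)$, and let it stay at $x$ otherwise. Then $m(x)=1/(1-\gamma+\gamma c_\gamma/m)=m$.

As $\gamma\to1$, we have $d_{\pi'}(x^+)\to1/2$ and $d_\pi(x^+)\to w^+/(w^++w^-)$. The difference of the limits is $\theta_m/2$, which is at least $D_m/4$ by Proposition~\ref{prop:D}.
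\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
\textbf{Step 1: Upper bounds.}
We have $e^{\Delta_s}-1\le2\epsilon/(1-\epsilon)\le4\epsilon$, so \eqref{eq:second} gives $|\calE|\le4\epsilon^2\E_{\pi'}|\calR|^2$. Minkowski's inequality gives $(\E_{\pi'}|\calR|^2)^{1/2}\le\sum_s\sqrt{h(s)}$, and $h(s)\le\min\{1,Hd_{\pi'}(s)\}$.

For completeness we include the standard proof of the entry $H$. The scores $\ell_j=\partial_t\log\pi^t(a_j|s_j)$ are martingale differences under $\pi^t$, with $|\ell_j|\le2\epsilon$ and $\partial_t\ell_j=-\ell_j^2$. Differentiating twice under the expectation is justified by the geometric tail of $T$, and gives
\[
F''(t)=\E_{\pi^t}\Big[Y\Big(\Big(\sum_{j\le T}\ell_j\Big)^2-\sum_{j\le T}\ell_j^2\Big)\Big],\qquad
|F''(t)|\le2\,\E_{\pi^t}\sum_{j\le T}\ell_j^2\le8\epsilon^2H.
\]
Taylor's theorem yields $|\calE|\le4\epsilon^2H$.

\textbf{Step 2: Lower bound.}
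Let $n=\lfloor\min\{(|\calS|-1)/2,\sqrt{(H-1)/2}\}\rfloor$. Then $n\ge2$ and $n^2\ge\frac{16}{225}\min\{|\calS|^2,H\}$. Since $H\ge2n^2+1$, we have $\gamma_0:=1/\cosh(1/n)\le\gamma$.

Consider a walk on $\{-n+1,\dots,n-1\}$ started at $0$. At each step, with probability $1-\gamma_0/\gamma$, it falls into an absorbing state with reward $0$. Otherwise it moves right or left according to the action. On reaching $\pm n$ it enters an absorbing state with reward $1$, and all other rewards are $0$. This uses $2n+1\le|\calS|$ states, and any others are unreachable. Let $\pi'$ choose the two directions uniformly, and let $\pi$ choose them with probabilities $(1\pm\epsilon)/2$.

Let $\tau_n$ be the hitting time of $\pm n$ for the walk without falls. Then $(1-\gamma)J(\pi)=\E_\pi[\gamma_0^{\tau_n}]$. For the symmetric walk, the exit side is independent of $\tau_n$, and optional stopping gives $\E_{\pi'}[(\cosh v)^{-\tau_n}]=1/\cosh(nv)$. Put $u=\operatorname{artanh}\epsilon$. A path that exits at $\pm n$ has likelihood ratio $e^{\pm nu}(\cosh u)^{-\tau_n}$. Therefore
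\[
(1-\gamma)J(\pi)=\frac{\cosh(nu)}{\cosh(nv)},\qquad\text{where }\cosh v=\cosh u\,\cosh(1/n).
\]
This is even in $\epsilon$, so $L^\star(\pi)=0$. Expanding $v=1/n+\frac12u^2\coth(1/n)+o(u^2)$ gives
\[
\lim_{\epsilon\to0}\frac{\calE}{\epsilon^2}=\frac{n^2}{2\cosh1}\Big(1-\tanh(1)\,\frac{\coth(1/n)}n\Big)\ge\frac{n^2}{18}.
\]
The last step uses $\coth(1/n)/n\le\frac12\coth\frac12<1.082$. Hence $C\ge n^2/18\ge\min\{|\calS|^2,H\}/260$.
\end{proof}

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

\textbf{Step 1: Safety and monotonicity.}
On $\Pi_k$ every ratio is at least $1/2$. So full support is preserved, and $\Xi\le2\Omega(\pi)$. By \eqref{eq:second}, the normalized errors of the two surrogates are at most $B_k(\pi)$ and $B_k^c(\pi)$.

Suppose that $\pi_k$ is feasible. Then $\pi_k$ is admissible in \eqref{eq:update}, with objective value $0$. A maximizer exists by compactness. Its constraint gives $J^c(\pi_{k+1})\le b$. Moreover, $(1-\gamma)(J(\pi_{k+1})-J(\pi_k))$ is at least the optimal value, which is nonnegative. Induction on $k$ proves the first claim.

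\textbf{Step 2: Rate.}
If the critics are exact or $\lambda=1$, then $B_k=B^c_k=\E_{\pi_k}[\Omega^2]$. Let $\hat\pi$ attain $G_k\ge0$, and put $\pi=\pi_k+t(\hat\pi-\pi_k)$ with $t=G_k/(2K_k)$. By Lemma~\ref{lem:second}, $G_k\le\frac12\E_{\pi_k}|\calR|\le K_k/2$. So $t\le1/4$ and $\pi\in\Pi_k$.

We have $\Omega(\pi)\le t|\calR|$, and hence $B_k(\pi)\le t^2K_k$. The surrogates are affine in $\pi$ and vanish at the feasible policy $\pi_k$. Therefore the constraint function in \eqref{eq:update} is at most $-tG_k+t^2K_k\le0$, and the objective is at least $tG_k-t^2K_k=G_k^2/(4K_k)$. By Step~1, this is a lower bound on the normalized improvement.

Finally, $(1-\gamma)J$ takes values in $[0,1]$. Summing over $k<N$ gives $\sum_{k<N}G_k^2/(4K_k)\le1$, which is the last claim. \qed

\end{document}
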